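# The Critical Block Size for Greedy Inverse Covariance Estimation on Ultra-high Dimensional Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Block greedy methods learn a Gaussian Markov random field by adding many edges at once and then refitting the likelihood. We ask how large a block can be before blocking has a cost, and what the refit does beyond that size. We answer both questions for the first block, with exact refitting, when the data are $m$ samples of $p$ independent, standardized Gaussian variables and $\log m\ll\log p\ll\sqrt m$. Write the block size as $b=c\,mp/(4\log p)$ with $c$ fixed. The likelihood gain per variable converges to $c/2$ for $c\le1$ and to $\log c+1/(2c)$ for $c>1$. The best graph with $b$ edges, under a degree cap between the orders $m/\log p$ and $m$, gains $c/2$ for every $c$. A single block is therefore asymptotically optimal exactly when $c\le1$. For $c>1$ the refit also reproduces sampling noise in entries that were never selected, and the fitted covariance has an eigenvalue of order at least $p/m$.

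## 1 Introduction

Learning the graph of a Gaussian Markov random field amounts to finding the support of an inverse covariance matrix, often from far fewer samples than variables. Greedy methods do this by repeatedly adding the most useful edge and refitting the Gaussian likelihood [13]. To make them scale, Kambadur and Lozano [14] introduced GINCO, which adds the best $b$ candidates together. They report little loss of accuracy even when one block is as large as the whole true graph. Their consistency theorem, however, assumes an eigenvalue condition at a row sparsity that grows with $b$. It does not describe the refit of a block that contains many false edges.

Several lines of work bear on this question. On standardized data, the first block is a correlation screening step, whose false discoveries [12] and sure screening properties [18] are well studied. Soft thresholding followed by maximum-determinant completion solves the graphical lasso under suitable conditions [23]. Error bounds are available for refitting after accurate selection [24], and the largest spurious likelihood has been studied for regression models [8]. On pure noise, the selected graph is a two-sided version of a high-dimensional random geometric graph. For those graphs there are a semicircle law [5] and spectral norm and recovery bounds [10, 17]. The latent vectors become recoverable when the degree times $\log p$ is roughly the latent dimension [17, 19]. To our knowledge, none of this work determines the refitted model or its likelihood at that scale.

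This paper determines both, with exact constants, for independent variables in the range $\log m\ll\log p\ll\sqrt m$. The difficulty is that the graph is chosen from the data and has many cycles, so the refit has no closed form and its parameters are far from their true values. Our contributions in this setting are:

- *Exact likelihood:* We compute the limiting gain of one block. It changes form at $b=mp/(4\log p)$.
- *The fitted model:* We find the refitted inverse covariance up to a vanishing error in normalized trace norm. Above the critical size, the fitted covariance aligns with the unselected sample correlations, and we compute by how much.
- *The price of blocking:* We find the best gain over all degree-capped graphs with $b$ edges. One block attains it up to the critical size and falls short at every larger $c$.

## 2 Method

Let $\xi_1,\dots,\xi_p\in\mathbb R^m$ hold the observations of $p$ zero-mean variables. Put $x_i=\xi_i/\|\xi_i\|$, let $X$ have rows $x_i$, and let $S=XX^T$ be the sample correlation matrix. The loss is
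$$L(W)=\operatorname{tr}WS-\log\det W,\qquad W\succ0 .$$
We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the operator, Frobenius and trace norms.

### 2.1 Candidate Selection

GINCO starts from $W=I$. Placing $\alpha$ in positions $(i,j)$ and $(j,i)$ changes the loss by $2\alpha S_{ij}-\log(1-\alpha^2)$. The minimum of this over $\alpha$ decreases with $|S_{ij}|$. The first block is therefore the graph $G_b$ of the $b$ largest absolute correlations. Let $A_b$ equal $S$ on the edges of $G_b$ and zero elsewhere, including the diagonal.

### 2.2 Refitting

Refitting a graph $G$ means minimizing $L$ exactly over matrices supported on the diagonal and the edges of $G$. Define
$$\operatorname{gain}(G)=\frac1p\Big(L(I)-\inf L\Big).$$
A *completion* of $G$ is a positive definite matrix that agrees with $S$ on the diagonal and the edges. The minimizer $\hat W$ exists if and only if a completion exists. In that case $\hat\Sigma=\hat W^{-1}$ is the completion of largest determinant [7, 11], so $\operatorname{gain}(G)=-p^{-1}\log\det\hat\Sigma$.

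To measure how much sampling noise a completion $Z$ reproduces, put
$$\omega(Z)=\frac{m}{p^2}\operatorname{tr}ZS .$$
In our setting $\|S\|_F^2\sim p^2/m$, so $\omega(Z)$ is asymptotically the regression slope of the entries of $Z$ on those of $S$. The diagonal and the selected entries contribute only $O(m/p)$ to it.

### 2.3 Theoretical Analysis

**Assumptions.** The $\xi_i$ are independent $N(0,I_m)$ vectors. As $m\to\infty$,
$$\log m=o(\log p),\qquad \log p=o(\sqrt m),\qquad \frac{4b\log p}{mp}\to c\in(0,\infty).\tag{1}$$
Put $s_*=\max(1,c)$ and
$$\gamma(c)=\log s_*+\frac{c}{2s_*^2}=\begin{cases}c/2,&c\le1,\\ \log c+1/(2c),&c>1.\end{cases}$$

**Theorem 1** *Under these assumptions, the refit $\hat W=\hat\Sigma^{-1}$ of $G_b$ exists with probability tending to one, and the following limits hold in probability:*

*(a) $\operatorname{gain}(G_b)\to\gamma(c)$;*

*(b) $p^{-1}\|\hat W-((1+c)I-A_b)\|_*\to0$;*

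*(c) $\omega(\hat\Sigma)\to(1-1/s_*)^2$.*

Since $\operatorname{tr}\hat\Sigma S\le p\|\hat\Sigma\|$, part (c) gives $\|\hat\Sigma\|\ge((1-1/c)^2-o_P(1))\,p/m$ for $c>1$, although the true covariance is $I$. Part (a) also calibrates GINCO's acceptance test. The decrease in loss per added edge is asymptotic to $4\gamma(c)\log p/(cm)$ on pure noise.

We next compare the block with the best possible choice of edges. Some degree cap is needed, because a clique on $m+1$ vertices has infinite gain.

**Theorem 2** *Under the same assumptions, let $\Delta$ be an integer with $m/\log p=o(\Delta)$ and $\Delta=o(m)$. The maximum of $\operatorname{gain}(G)$ over all graphs with at most $b$ edges and maximum degree at most $\Delta$ converges in probability to $c/2$.*

By Lemma 1 below, $G_b$ obeys this cap with probability tending to one. The price of blocking is thus $c/2-\gamma(c)$. It is zero for $c\le1$ and has derivative $\frac12(1-1/c)^2>0$ for $c>1$.

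Below, "w.h.p." means with probability tending to one. The $o(1)$ terms in such statements are deterministic and uniform over vertices.

## 3 Analysis of One Block

We construct a completion with a large determinant and then show that no completion does better.

### 3.1 The Selected Graph

Let $\rho$ be the inner product of two independent uniform unit vectors in $\mathbb R^m$. Its density is proportional to $(1-\rho^2)^{(m-3)/2}$. We use the standard bound $P(\rho\ge u)\le e^{-mu^2/2}$ for $u\ge0$. For $u\to0$, integration over $[u,u+1/m]$ gives $P(\rho\ge u)\ge m^{-1}e^{-(1+o(1))mu^2/2}$.

Choose thresholds $t^\pm$ with $P(|\rho|\ge t^\pm)=q^\pm=(1\pm b^{-1/3})b/\binom p2$, and let $G^\pm=\{ij:|S_{ij}|\ge t^\pm\}$. The edge indicators are pairwise independent. By Chebyshev's inequality, w.h.p.
$$G^-\subseteq G_b\subseteq G^+,\qquad |G^+\setminus G^-|=o(b).\tag{2}$$

Let $G,t,q$ denote either choice. Let $A$ equal $S$ on the edges of $G$ and zero elsewhere, let $N(i)$ be the neighborhood of $i$, and put $D=pq$. The tail bounds and (1) give
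$$q=p^{-1+o(1)},\qquad t^2\sim\frac{2\log p}{m},\qquad Dt^2\to c,\qquad \log p\ll D\ll m=p^{o(1)} .$$
For fixed $\varepsilon>0$ we have $P(|\rho|\ge(1+\varepsilon)t)\le q\,p^{-\Omega(1)}$. Hence
$$c_m:=pE[\rho^2;|\rho|\ge t]\to c,\qquad pE[\rho^4;|\rho|\ge t]=O(t^2).\tag{3}$$

Fix $k$, and let $y_1,\dots,y_k$ be unit vectors with pairwise inner products at most $2t$ in absolute value. For a uniform unit vector $y$,
$$P(|\langle y,y_a\rangle|\ge t\text{ for all }a\le k)\le p^{-k+o(1)}.\tag{4}$$
Indeed, $y$ must have inner product at least $kt$ with one of the $2^k$ vectors $\sum_a\pm y_a$, each of squared norm $k+o(1)$.

**Lemma 1** *For fixed $R$, w.h.p.:*

*(a) $|S_{ij}|\le2t$ for $i\ne j$, and $\|S\|\le(1+o(1))p/m$;*

*(b) every vertex has degree at most $2D$ and $\sum_jA_{ij}^2=c+o(1)$;*

*(c) every ball of radius $R$ in $G$ contains at most one cycle.*

*Proof.* For (a), use $P(|\rho|>2t)\le p^{-4+o(1)}$ and $E\|\frac mpX^TX-I\|_F^2\le m^2/p$. For (b), condition on $x_i$ and apply Bernstein's inequality, with the summands truncated as in (a). A union bound suffices because $D\gg\log p$.

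If (c) fails, some subgraph has $v\le4R+1$ vertices and $v+1$ edges. Expose its vertices in order and use (4). A given such subgraph occurs together with (a) with probability at most $p^{-v-1+o(1)}$, and there are $O(p^v)$ choices. ∎

In particular, $0\le\omega(Z)\le1+o(1)$ for every completion $Z$.

### 3.2 Building a Completion

We use sums over non-backtracking walks, as in local solutions of semidefinite programs on random graphs [3, 9]. Here the sums must also carry the data vectors. For adjacent $i,j$, define
$$v^0_{ji}=x_j-A_{ij}x_i,\qquad v^k_{ji}=c^{-1/2}\sum_{l\in N(j)\setminus\{i\}}A_{jl}\,v^{k-1}_{lj}.$$

**Lemma 2** *For fixed $K$, w.h.p. the following holds for every $i$. The Gram matrix of $x_i$ and the vectors $v^k_{ji}$, for $j\in N(i)$ and $0\le k\le K$, is $I+o(1)$ in operator norm.*

*Proof.* Grow a breadth-first tree from $i$ to depth $K+1$, and let $\tilde v^k_j$ be $v^k_{ji}$ computed in this tree. For a vertex $l$ with parent $l'$, write
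$$x_l=S_{ll'}x_{l'}+(1-S_{ll'}^2)^{1/2}\zeta_l .$$
Then $\tilde v_j^k=\sum_l\beta_l\zeta_l$, where $l$ runs over the vertices at depth $k+1$ in the branch of $j$. The coefficients depend only on the values of $S$ on tree edges. On the event of Lemma 1, $\sum_l\beta_l^2=1+o(1)$ for every $j$ and $k$.

Condition on the labeled tree to depth $k+1$ and on the positions to depth $k$. We may assume that this tree has $p^{o(1)}$ vertices and that the revealed positions have pairwise inner products at most $2t$ in absolute value. The positions at depth $k+1$ are conditionally independent. Each is uniform on the points adjacent to its parent and to no vertex processed before that parent. By (4), the second restriction removes a fraction at most $p^{-1+o(1)}$ of this set. The joint density is therefore at most twice the density without that restriction, and we may bound failure probabilities under the latter law.

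Under that law, given the tree edge values, the $\zeta_l$ are independent and uniform on the unit spheres of $x_{l'}^\perp$. A 1-Lipschitz function of any number of such vectors deviates from its mean by $\eta$ with probability at most $2e^{-\Omega(m\eta^2)}$ [16]. Apply this to a fixed unit-coefficient combination $V$ of the $\tilde v_j^k$, $j\in N(i)$. It has mean zero and $E\|V\|^2=1+o(1)$, and it is an $O(1)$-Lipschitz function of the $\zeta_l$. Thus $|\|V\|-1|\le\eta$ and $|\langle V,z\rangle|\le\eta$ for a fixed unit vector $z$, except with probability $e^{-\Omega(m\eta^2)}$.

Take nets over the coefficients of $V$, and over $z$ in the span of $x_i$ and the vectors from earlier levels. These nets have size $e^{O(D)}$. Since $D+\log p=o(m)$, the lemma holds for the tree vectors at all roots.

Finally, use induction on $K$ to pass from $\tilde v$ to $v$. They agree for $K=0$. The ball has at most one edge $e$ outside the tree, and $e$ is not incident to $i$. Group the non-backtracking walks that use $e$ by their initial segment through its first use. There are at most two such segments. Each contributes a factor $O(t)$ times a vector $v^{k'}$ with $k'<K$, which has bounded norm by induction. Hence at most $2(K+1)$ vectors change, each by $O(t)$. ∎

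Say that a symmetric matrix $B$ has *profile* $(\alpha,\beta)$ if, for all $i$,
$$B_{ii}=\alpha+o(1),\qquad\sum_{j\in N(i)}(B_{ij}-\beta A_{ij})^2=o(1).$$
A completion has profile $(1,1)$. Let $\mu$ be the semicircle law on $[-2\sqrt c,2\sqrt c]$.

**Lemma 3** *Fix a polynomial $g$ and $\phi=(\phi_0,\dots,\phi_K)$. W.h.p.:*

*(a) $g(A)$ has profile $\big(\int g\,d\mu,\ c^{-1}\int\lambda g(\lambda)\,d\mu\big)$;*

*(b) there is a $p\times m$ matrix $U$ whose rows satisfy $\langle U_i,x_i\rangle=\phi_0+o(1)$ and for which $UU^T$ has profile*
$$\Big(\|\phi\|^2,\ \phi_0^2+2c^{-1/2}\sum_{k<K}\phi_k\phi_{k+1}\Big).$$

*Proof.* (a) Restrict $A$ to the ball of radius $\deg g+1$ around $i$. Delete the edge outside the breadth-first tree, if there is one, and call the result $A'$. A tree with degrees at most $2D$ has spectral radius at most $2\sqrt{2D}$, so $\|A'\|=O(t\sqrt D)=O(1)$. It follows that $g(A)e_i=g(A')e_i+O(t)$.

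Let $w^k$ be supported on depth $k$, with entries $c^{-k/2}$ times the product of the edge values on the path from $i$. These vectors are orthogonal and have norms $1+o(1)$. By Lemma 1(b),
$$A'w^k=\sqrt c\,(w^{k+1}+w^{k-1})+o(1),\qquad w^{-1}=0.$$
This is the recurrence of the orthonormal polynomials of $\mu$, the first two of which are $1$ and $\lambda/\sqrt c$. Expand $g$ in these polynomials and read off the coefficients of $w^0=e_i$ and $w^1=c^{-1/2}Ae_i$.

(b) Put
$$u_i^0=x_i,\qquad u_i^k=c^{-1/2}\sum_{j\in N(i)}A_{ij}v^{k-1}_{ji},\qquad U_i=\sum_{k\le K}\phi_ku_i^k .$$
By Lemma 2, the $u_i^k$ are asymptotically orthonormal. This gives the values of $\|U_i\|^2$ and $\langle U_i,x_i\rangle$. With $\phi_{K+1}=0$, the same lemma gives
$$\sum_{j\in N(i)}\big(\langle U_i,v^k_{ji}\rangle-c^{-1/2}\phi_{k+1}A_{ij}\big)^2=o(1).$$
For $j\in N(i)$ we have $v^{k-1}_{ij}=u_i^{k-1}+O(t)$. Therefore
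$$u_j^0=v^0_{ji}+A_{ij}u_i^0,\qquad u_j^k=v^k_{ji}+c^{-1/2}A_{ij}u_i^{k-1}+O(t^2)\quad(k\ge1).$$
Substitute these into $\langle U_i,U_j\rangle$. The remainders contribute $O(Dt^4)=o(1)$ to the squared error. ∎

Averaging the diagonal in (a) shows that the spectral distribution of $A$ converges to $\mu$ in all moments. We use the standard identities
$$\int\frac{d\mu(\lambda)}{s+c/s-\lambda}=\frac1s,\qquad\int\log(s+c/s-\lambda)\,d\mu(\lambda)=\log s+\frac{c}{2s^2}\qquad(s\ge\sqrt c).\tag{5}$$

**Proposition 1** *W.h.p. $G$ has a completion $Z\succeq c_0I$, where $2c_0=(1+\sqrt c)^{-2}$, such that*
$$\frac{\log\det Z}{p}\ge-\gamma(c)-o(1),\qquad\|Z^{-1}-((1+c)I-A)\|_*=o(p),\qquad\omega(Z)\ge(1-1/s_*)^2-o(1).$$

*Proof.* Let $g_*(\lambda)=1/(1+c-\lambda)$, which is at least $2c_0$ on the support of $\mu$. Approximate it in $L^1(\mu)$ by $g=2c_0+(\text{polynomial})^2$. Since $s_*+c/s_*=1+c$, Lemma 3(a) and (5) show that $g(A)$ has profile arbitrarily close to $(1/s_*,1/s_*^2)$.

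For $c\le1$, put $U=0$. For $c>1$, take $U$ from Lemma 3(b), with $\phi_k=(1-1/c)^{1/2}c^{-k/2}$ and $K$ large. The profile of $UU^T$ is then arbitrarily close to $(1,1+1/c)$. In both cases,
$$Z_0=g(A)+(1-1/s_*)UU^T$$
has profile arbitrarily close to $(1,1)$.

We now make the agreement exact. Let $E_d$ and $E$ be the restrictions of $S-Z_0$ to the diagonal and to the edges. Their rows have norm at most $\eta$, where $0<\eta\le c_0/3$ can be made arbitrarily small. Let $J$ be the restriction of $E^2$ to the diagonal and edges. Each vertex lies in at most one triangle, so $\|J\|\le3\eta^2$. The matrix
$$F=E_d+\frac{(\eta I+E)^2-\eta^2I-J}{2\eta}$$
agrees with $S-Z_0$ on the diagonal and edges. It satisfies $F\succeq-3\eta I$ and $\operatorname{tr}F\le\eta p$, so $\|F\|_*\le7\eta p$. Hence $Z=Z_0+F$ is a completion, and
$$Z\succeq g(A)-3\eta I+(1-1/s_*)UU^T\succeq c_0I .$$

The determinant bound now follows from (5), up to an arbitrarily small error, because $\log$ is Lipschitz on $[c_0,\infty)$. For the inverse, $\|Z^{-1}-Z_0^{-1}\|_*=O(\eta p)$. Also $\|Z_0^{-1}-g(A)^{-1}\|_*=O(m)$, since this difference has bounded norm and rank at most $m$. Moreover,
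$$\frac1p\big\|g(A)^{-1}-((1+c)I-A)\big\|_*\to\int|1/g-1/g_*|\,d\mu ,$$
which is arbitrarily small. Finally, Cauchy–Schwarz gives
$$\omega(Z)\ge(1-1/s_*)\frac{m}{p^2}\|U^TX\|_F^2\ge(1-1/s_*)\Big(\frac{\operatorname{tr}U^TX}{p}\Big)^2=(1-1/s_*)^2-o(1).$$
Let the approximation errors tend to zero sufficiently slowly with $m$. ∎

### 3.3 Bounding All Completions

For the opposite bound, we build a positive definite matrix one vertex at a time. The argument adapts the barrier method of [4, 21]. Because we are free to choose the diagonal, conditional second moments suffice.

**Lemma 4** *Let $s,\kappa,\alpha>0$ and $\beta\ge0$. For $v\le n$, let $a_v\in\mathbb R^{k+v-1}$ be bounded adapted random vectors with*
$$E[a_va_v^T\mid\text{past}]\preceq\Gamma_v:=\operatorname{diag}(\alpha I_k,\beta I_{v-1}).$$
*There is a random $M\succ0$ of order $k+n$ with leading block $(\kappa+n\alpha/s)I_k$ and with $a_v$ above the diagonal in column $k+v$. If $\Lambda$ is the sum of its last $n$ diagonal entries, then*
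$$\Lambda=ns+\frac{\beta n(n-1)}{2s}+Q,\qquad\log\det M\ge k\log\kappa+n\log s+\frac Ts,$$
*where $Q,T\ge0$ and $EQ\le ET\le nk\alpha/\kappa+\beta n^2/(2s)$.*

*Proof.* Start from $M_0=\kappa I_k$, and set
$$R_v=(M_{v-1}+\Gamma_v/s)^{-1},\qquad M_v=\begin{pmatrix}R_v^{-1}&a_v\\a_v^T&s+a_v^TR_va_v\end{pmatrix}.$$
Take $M=M_n$, $\tau_v=\operatorname{tr}\Gamma_vR_v$, $T=\sum_v\tau_v$ and $Q=\sum_va_v^TR_va_v$. The formula for $\Lambda$ and the bound $EQ\le ET$ are immediate. Each new Schur complement is $s$, so concavity of $\log\det$ gives
$$\log\det M_v\ge\log\det M_{v-1}+\log s+\tau_v/s .$$

Let $\Phi_v=\operatorname{tr}\Gamma_{v+1}M_v^{-1}$. Since $M_{v-1}^{-1}\succeq R_v+R_v\Gamma_vR_v/s$,
$$\Phi_{v-1}\ge\tau_v+\operatorname{tr}(\Gamma_vR_v\Gamma_vR_v)/s .$$
The block inverse formula gives $\Phi_v=\tau_v+(a_v^TR_v\Gamma_vR_va_v+\beta)/s$. Thus $E\Phi_v\le E\Phi_{v-1}+\beta/s$, and
$$E\tau_v\le E\Phi_{v-1}\le k\alpha/\kappa+(v-1)\beta/s .$$
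Sum over $v$. ∎

To apply the lemma, we remove the linear part of the thresholding function. Put
$$h(\rho)=\rho\,1\{|\rho|\ge t\}-\frac{c_mm}{p}\rho,\qquad C(x,x')=E_y\,h(\langle x,y\rangle)h(\langle x',y\rangle),$$
where $y$ is uniform on the sphere. Rotational symmetry gives $E_y[h(\langle x,y\rangle)y]=0$.

**Lemma 5** *There is a deterministic $c'=c+o(1)$ such that w.h.p. $\big(pC(x_i,x_j)\big)_{i,j\le p}\preceq c'I$.*

*Proof.* Let $\mathcal T_h$ be the integral operator with kernel $h(\langle x,y\rangle)$. By the Funk–Hecke and Laplace formulas [1], its eigenvalue on spherical harmonics of degree $\ell$ is $E[h(\rho)P_\ell(\rho)]$, where
$$P_\ell(\rho)=E_z\big(\rho+\mathrm i\sqrt{1-\rho^2}\,z\big)^\ell$$
and $z$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. The eigenvalue vanishes for even $\ell$ and for $\ell=1$. For $\ell\ge3$, the linear term of $h$ contributes nothing. Since $t\ge m^{-1/2}$, on $|\rho|\ge t$ we have
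$$|P_\ell(\rho)|\le E_z(\rho^2+z^2)^{3/2}=O(|\rho|^3)$$
uniformly in $\ell\ge3$. By (3), $\|\mathcal T_h\|=o(1/p)$. The kernel $C$ represents $\mathcal T_h^2$, and $p|C|\le pEh(\rho)^2\le c_m$.

Let $f(x,x')=pC(x,x')1\{|\langle x,x'\rangle|\le2t\}$. By (4), $|f|\le p^{-1+o(1)}$. The truncation changes the operator by at most $c_mP(|\rho|>2t)$, so $\|\mathcal T_f\|=o(1/p)$. By Lemma 1(a), it remains to show that $B=(f(x_i,x_j))$ has norm $o_P(1)$.

We compare $B$ with its integral operator, in the spirit of [15]. Write $f_i=f(x_i,\cdot)$. The bound on $|f|$ and independence give
$$E\sum_{i,j}\big((B^2)_{ij}-p\langle f_i,f_j\rangle_{L^2}\big)^2\le p^{-1+o(1)},$$
$$E\Big\|p\sum_if_i\otimes f_i-p^2\mathcal T_f^2\Big\|_{\mathrm{HS}}^2\le p^{-1+o(1)} .$$
The Gram matrix of the $f_i$ has the same norm as $\sum_if_i\otimes f_i$. Hence $\|B\|^2\le p^2\|\mathcal T_f\|^2+o_P(1)=o_P(1)$. ∎

Define
$$\psi(s)=s+\frac cs-1-c-\log s-\frac{c}{2s^2},$$
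and note that $\psi(s_*)=-\gamma(c)$.

**Proposition 2** *For each fixed $s\ge1$ there is a random variable $Y_s\ge0$, with $EY_s\le\psi(s)+c+o(1)$, such that w.h.p. every completion $Z$ of $G$ satisfies*
$$\frac{\log\det Z}{p}+(s-c)\,\omega(Z)\le Y_s-c+o(1).$$

*Proof.* Expose $x_1,\dots,x_p$ in order, and let
$$a_v=\big(\sqrt{m/p}\;x_v,\ -h(S_{1v}),\dots,-h(S_{v-1,v})\big).$$
Replace $a_v$ by zero if the bound of Lemma 5 fails on the first $v-1$ vertices. W.h.p. this never happens. The two parts of $a_v$ are conditionally uncorrelated, so Lemma 4 applies with
$$k=m,\qquad n=p,\qquad\alpha=1/p,\qquad\beta=c'/p,\qquad\kappa=\sqrt{m/p}.$$

Let $N\succ0$ be the Schur complement of the leading block of $M$, and put
$$Y_s=(\Lambda-\log\det N)/p-1 .$$
This is nonnegative because $\Lambda\ge\operatorname{tr}N$. We have $\log\det N=\log\det M+O(m)$, $m\log\kappa=o(p)$ and $ET\le cp/(2s)+o(p)$. Since $s\ge1$,
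$$EY_s\le s+\frac c{2s}-\log s-1+\Big(1-\frac1s\Big)\frac{ET}p+o(1)\le\psi(s)+c+o(1).$$

When no column was replaced, $N$ is a diagonal matrix of trace $\Lambda$ plus
$$-A+\frac{c_mm}p(S-I)-\frac{s'm}pS,\qquad s'=\frac1{\kappa+1/s}=s+o(1).$$
A completion has unit diagonal and $\operatorname{tr}AZ=\|A\|_F^2=(c+o(1))p$. Therefore
$$\frac{\operatorname{tr}NZ}p=\frac\Lambda p-c+(c-s)\,\omega(Z)+o(1).\tag{6}$$
Combine this with $\operatorname{tr}NZ\ge p+\log\det N+\log\det Z$. ∎

### 3.4 Proof of Theorem 1

Apply Proposition 1 to $G^+$ and Proposition 2 to $G^-$. Let $\mathcal E$ be an event of probability tending to one on which their conclusions, Lemma 1 and (2) hold. On $\mathcal E$, the matrix $Z$ of Proposition 1 completes $G_b$, so the refit exists and $\det\hat\Sigma\ge\det Z$.

Let $Z'$ be $\hat\Sigma$, or whichever of $Z$ and $\hat\Sigma$ has the larger $\omega$. Taking expectations in Proposition 2 gives
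$$E\Big[1_{\mathcal E}\Big(\frac{\log\det Z'}p+\gamma(c)\Big)\Big]+(s-c)E[1_{\mathcal E}\,\omega(Z')]\le\psi(s)-\psi(s_*)+o(1).\tag{7}$$
The first integrand is at least $-o(1)$.

**Part (a).** Take $s=s_*$. The second term in (7) is nonnegative, so the first integrand tends to zero in probability.

**Part (c).** If $c<1$, the same choice gives $E[1_{\mathcal E}\omega(\hat\Sigma)]\to0$. If $c=1$, divide (7) by $s-1$, let $m\to\infty$, and then let $s\downarrow1$. The conclusion is the same because $\psi'(1)=0$.

If $c>1$, let $s$ approach $c$ from both sides. For both choices of $Z'$,
$$E[1_{\mathcal E}\,\omega(Z')]\to\psi'(c)=(1-1/c)^2 .$$
By Proposition 1, $\max(\omega(Z),\omega(\hat\Sigma))\ge(1-1/c)^2-o(1)$ on $\mathcal E$. This maximum therefore converges in probability to $(1-1/c)^2$. Its difference from $\omega(\hat\Sigma)$ is nonnegative and has vanishing mean on $\mathcal E$.

**Part (b).** Let $\lambda_i$ be the eigenvalues of $Z^{1/2}\hat WZ^{1/2}$. Since $\operatorname{tr}Z\hat W=\operatorname{tr}\hat\Sigma\hat W=p$,
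$$\sum_i(\lambda_i-1-\log\lambda_i)=\log\det\hat\Sigma-\log\det Z=o_P(p).$$
Each summand is at least a constant times $\min(|\lambda_i-1|,|\lambda_i-1|^2)$, so $\sum_i|\lambda_i-1|=o_P(p)$. As $Z\succeq c_0I$, we obtain $\|\hat W-Z^{-1}\|_*=o_P(p)$. Proposition 1 now gives (b) with the matrix $A$ of $G^+$ in place of $A_b$. By (2), $\|A-A_b\|_F^2=o(bt^2)=o(p)$, so $\|A-A_b\|_*=o(p)$. ∎

**Other fitting rules.** For $c>4$, alignment cannot be avoided by choosing a different completion. In (6), take $s=c/2$ and use $\operatorname{tr}NZ\ge0$ and $E\Lambda\le p(s+c/s)+o(p)$. Every measurably chosen completion $Z$ of $G_b$ then satisfies $E[1_{\mathcal E}\omega(Z)]\ge1-4/c-o(1)$.

## 4 Analysis of the Best Graph

We now prove Theorem 2. Let $\tilde S_{ij}=\langle\xi_i,\xi_j\rangle/m$, and let $\tilde L$ be the loss with $\tilde S$ in place of $S$. W.h.p. all $\tilde S_{ii}=1+o(1)$. Diagonal rescaling then shows that the gains for $L$ and $\tilde L$ differ by $o(1)$, uniformly over graphs. We work with $\tilde L$.

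### 4.1 Upper Bound

Put $\theta=e^{-2}p^{-8(\Delta+2)/m}=p^{-o(1)}$. We have $P(\chi^2_k\le\theta k)\le(e\theta)^{k/2}$. By a union bound, w.h.p. every $\xi_i$ has squared distance at least $\theta m/2$ from the span of any $\Delta$ others.

Let $W\succ0$ have degree at most $\Delta$ and columns $w_i$. The distance bound gives $w_i^T\tilde Sw_i\ge\theta W_{ii}^2/2$. Also $W\preceq(\Delta+1)\operatorname{diag}W$, which implies $\sum_iw_iw_i^T/W_{ii}\preceq(\Delta+1)W$. Hence
$$\operatorname{tr}W\tilde S\ge\frac{\theta}{2(\Delta+1)}\operatorname{tr}W=p^{-o(1)}\operatorname{tr}W .$$
Every admissible graph therefore has a minimizer $W$. It satisfies $\operatorname{tr}W\tilde S=p$, so $\sum_{i,j}|W_{ij}|\le(\Delta+1)\operatorname{tr}W\le p^{1+o(1)}$.

Round the entries of $W+m^{-1}I$ to multiples of $m^{-3}$, obtaining $W'$. Then $0\preceq W'-W\preceq2m^{-1}I$, so $\tilde L(W')\le\tilde L(W)+o(p)$. There are at most $(ep^2/b)^b$ graphs. For each, the entries of $m^3W'$ on and above the diagonal can be listed as an integer vector of length $b+p$ and $\ell_1$ norm at most $p^{1+o(1)}$. There are $e^{o(b\log p)}$ such vectors. Thus $W'$ lies in a deterministic family of size at most $e^{(1+o(1))b\log p}$.

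For fixed $W'\succ0$, the quantity $\exp\{\frac m2(\tilde L(I)-\tilde L(W'))\}$ is a likelihood ratio and has mean one. Markov's inequality and a union bound show that w.h.p. every admissible gain is at most
$$(1+o(1))\frac{2b\log p}{mp}+o(1)=\frac c2+o(1).$$

### 4.2 Lower Bound

We reserve a small set of *anchor* variables and express almost every other variable as a sparse combination of anchors plus a residual. The geometrically decreasing weights come from sparse regression codes [22]. Ordinary regression would also create edges among the anchors. Lemma 4 allows us to omit them.

Fix $\delta\in(0,1)$, and put $\ell=\lfloor b/p\rfloor$ and $I_0=(1-\delta)\log p$. Define
$$\sigma_k^2=e^{-2kI_0/m},\qquad w_k^2=\sigma_{k-1}^2-\sigma_k^2,\qquad r=\sigma_\ell^2\to e^{-(1-\delta)c/2}.$$
Choose $\varepsilon\to0$ with $m/(\varepsilon\log p)=o(\Delta)$. Take disjoint sets of anchors $V_1,\dots,V_\ell$ with $|V_k|=\lceil\varepsilon pw_k^2\rceil=p^{1-o(1)}$. The number of anchors is $n_0=(1+o(1))\varepsilon p(1-r)$.

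Independently choose uniform indices $j_k\in V_k$, uniform signs $\epsilon_k$ and $g\sim N(0,I_m)$. Put
$$y=\sum_{k\le\ell}\epsilon_kw_k\xi_{j_k},\qquad\xi'=y+\sigma_\ell g .$$

**Lemma 6** *The expected total variation distance between $N(0,I_m)$ and the law of $\xi'$ given the anchors tends to zero.*

*Proof.* Consider the channel $\xi\mapsto w_k\xi+\sigma_kg$ with standard Gaussian input, whose output law is $N(0,\sigma_{k-1}^2I_m)$. Let $\iota$ be its information density, the log ratio of the conditional to the unconditional output density. Suppose the input is instead chosen uniformly from $n$ independent standard Gaussian vectors. By the soft covering lemma [6], for every $\tau$ the expected total variation error in the output is at most
$$P(\iota>\tau)+(e^\tau/n)^{1/2}.$$

Here $\iota$ has the law of $I_0+(w_k/\sigma_{k-1})\sum_{a\le m}g_ag_a'$, for independent standard normals $g_a,g'_a$. Since $w_k^2/\sigma_{k-1}^2\le2I_0/m$, we have $Ee^{u(\iota-I_0)}\le p^{2u^2}$ for fixed $u$ and large $m$. Take $u=\delta/8$, $\tau=(1-\delta/2)\log p$ and $n=|V_k|$. The error is then at most $p^{-\delta^2/32}+p^{-\delta/4+o(1)}$. By symmetry, the same bound holds with a random sign.

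Use this to absorb the terms of $y$ into the Gaussian term, in the order $k=\ell,\dots,1$. Convolution does not increase total variation, and $\ell=p^{o(1)}$, so the total error vanishes. ∎

Given the anchors, independently couple each remaining $\xi_v$ maximally with its own copy of $\xi'$, together with that copy's indices and signs. They agree with probability $1-o(1)$. If they agree, join $v$ to $j_1,\dots,j_\ell$ and put $a_v=-\sum_k\epsilon_kw_ke_{j_k}$. Otherwise leave $v$ isolated and put $a_v=0$.

This graph has at most $b$ edges, and non-anchors have degree at most $\ell=o(\Delta)$. The degree of an anchor is dominated by a binomial variable with mean $O(m/(\varepsilon\log p))=o(\Delta)$. Since $\Delta\gg\log p$, all degrees are at most $\Delta$ w.h.p.

Given the anchors and the earlier vertices, $E[a_va_v^T]\preceq(\varepsilon p)^{-1}I$ on the anchor coordinates. Apply Lemma 4 with
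$$k=n_0,\qquad n=p-n_0,\qquad\alpha=(\varepsilon p)^{-1},\qquad\beta=0,\qquad s=1,\qquad\kappa=\varepsilon^{-1/2}.$$
It gives $M\succ0$ supported on our graph, with $\log\det M\ge0$ and
$$\operatorname{tr}M=n_0\kappa+nn_0\alpha+n+Q=(2-r)p+o_P(p).$$

Unconditionally, $y\sim N(0,(1-r)I_m)$ is independent of $g$. Thus $\langle y,\xi'\rangle/m-(1-r)\to0$ in $L^2$. The off-diagonal entries therefore contribute $-2(1-r)p+o_P(p)$ to $\operatorname{tr}M\tilde S$. It follows that $\operatorname{tr}M\tilde S=rp+o_P(p)$, and
$$\tilde L(M/r)\le p+p\log r+o_P(p).$$
The gain is at least $(1-\delta)c/2-o_P(1)$. Since $\delta$ is arbitrary, Theorem 2 follows. ∎

## 5 Conclusion and Future Work

For independent Gaussian variables with $\log m\ll\log p\ll\sqrt m$, the first step of block greedy covariance selection has critical block size $mp/(4\log p)$. Up to this size, one ranking of the candidates followed by an exact refit is asymptotically as good as exhaustive search over degree-capped graphs. Beyond it, the limiting gain grows only logarithmically in $c$, while the optimum grows linearly. The same threshold marks the point at which the refit begins to reproduce the unselected sample correlations.

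Three questions remain open. We have not shown that GINCO with unit blocks attains the optimum $c/2$, and it would be useful to know how many blocks are needed to approach it. Our completion uses the scarcity of short cycles, so it does not cover $p$ polynomial in $m$, which includes the experiments of [14]. Finally, the critical size for dependent variables remains to be found.
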